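# Markov Features Are Cheaper Than Markov Models: The Minimax Rate $r^{1/4}(p/n)^{3/8}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Compressing a Markov chain involves two tasks: recovering a low-rank model, and extracting features that carry its dynamics. For a rank-$r$ chain on $p$ states observed for $n$ steps, spectral methods perform both with error about $\sqrt{rp/n}$, which is optimal for the model. We determine how far this rate can be improved for the features. For chains with bounded transition densities and bounded mixing time on a sufficiently large state space, the minimax rate is
$$\min\big\{1,\ r^{1/4}(p/n)^{3/8},\ \sqrt{rp/n}\big\},$$
up to logarithmic factors in $r$ and $n/p$. The same rate governs estimating the singular values and testing the rank. At fixed accuracy these three tasks take about $pr^{2/3}$ transitions, while the model takes $pr$. The lower bound holds for doubly stochastic chains that mix in one step. The upper bound rests on a geometric fact: the left and right features of a bounded low-rank kernel cannot both have high entropy.

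## 1 Introduction

A large Markov chain is often described through a factorization $\mathbb P(X_{t+1}\mid X_t)=\sum_{k=1}^r f_k(X_t)g_k(X_{t+1})$. Zhang and Wang [1] call the $f_k$ and $g_k$ the left and right Markov features. Their problem of state compression combines estimating the kernel with extracting the features, and they suggest that a solution to either task settles the other. Their method is a truncated singular value decomposition of the transition counts. It takes the rank as an input, to be read in practice from a plot of the singular values.

For balanced, rapidly mixing chains, their analysis gives the kernel, the features and the singular values with error $O(\sqrt{rp/n}\,\log n)$. They also prove that estimating the kernel requires $n\gtrsim pr$. Since $r$ features have $pr$ coordinates, one might expect the same requirement for the features.

We show that the requirement is polynomially smaller in $r$, and we find its exponent. Write $d=n/p$ for the number of transitions per state, and let
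$$\psi(r,d)=\min\big\{1,\ r^{1/4}d^{-3/8},\ \sqrt{r/d}\big\}.$$
The middle term is the smallest when $r^{2/3}\le d\le r^2$. We prove the following results.

1. *A lower bound for feature extraction.* We construct chains for which any estimated $r$ left and $r$ right features leave a residual of order $\psi(r,d)$, up to powers of $\log r$.

2. *A matching upper bound.* When $p$ is large, this rate is attained up to powers of $\log(rd)$. We assume no singular value gap, incoherence, block structure or lower bound on the stationary probabilities. For $r^{2/3}\ll d\ll r$, the features can therefore be learned although the model cannot.

3. *The cost of rank selection.* The rate $\psi$ is also minimax for estimating the singular values and for testing the rank. Up to logarithms, accuracy $\varepsilon$ takes $p\min\{r^{2/3}\varepsilon^{-8/3},\,r\varepsilon^{-2}\}$ transitions.

The upper bounds are statistical, and we do not give an efficient algorithm. They require $\log p$ to exceed a power of $r$, as happens in the sparse limit $p\to\infty$ with $r,d$ fixed. Our lower bound shows that a requirement of this form is necessary.

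**Outline.** Section 2 discusses earlier work. Section 3 defines the problem and gives two structural facts. Section 4 treats feature extraction, and Section 5 treats singular values and rank. All proofs are in the supplement.

**Notations.** We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms. The vector $\sigma(A)$ lists the singular values of $A$ in decreasing order, padded with zeros. Let $\|A\|_{(k)}=\sum_{l\le k}\sigma_l(A)$ and $t_r(A)=(\sum_{l>r}\sigma_l^2(A))^{1/2}$. The set $\mathbb O_{p,r}$ consists of the $p\times r$ matrices with orthonormal columns. All projectors are orthogonal. Throughout, $r,d\ge2$ and $L=\log(rd)$. Note that $\psi^2(r,d)\ge1/d$. Estimators may be randomized.

## 2 Related Literature

Low-rank transition matrices have been estimated by spectral methods [1], by constrained and penalized likelihood [2], and in entrywise norms [3]. Low-rank distributions with independent samples are studied in [4, 5, 6]. In particular, Jain and Orlitsky [5] learn them to $\ell_1$ error $\varepsilon$ from $O(pr\varepsilon^{-2}\log^2(r/\varepsilon))$ samples. These methods estimate the whole matrix and are subject to the $pr$ lower bound.

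The closest work on singular values uses moments. Kong and Valiant [7] treat covariance matrices. Khetan and Oh [8] estimate a fixed Schatten $k$-norm of an incoherent positive semidefinite matrix from $O(pr^{1-2/k})$ noiseless entries. The exponent tends to one as more moments are used. Under Gaussian noise, Thépaut and Verzelen [9] show that the optimal estimator of the whole spectrum gains only a logarithm over simple corrections of the empirical singular values. See [10] for a related hardness result for quantum states. Detection of singular values above a spectral threshold is studied in [11], and the number of clusters of a block Markov chain in [12].

Inference below the spectral threshold is known to be possible for particular planted priors [13]. It is also known that one factor of a very rectangular matrix can be estimable when the other is not [14]. Our gain holds uniformly over square, bounded, low-rank kernels. To our knowledge, the rate $r^{1/4}d^{-3/8}$ is new as an upper bound and as a lower bound.

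We borrow several ideas. The geometric input is the $MM^*$ estimate of Figiel, Tomczak-Jaegermann and Pisier [15]. John's theorem has been used in a similar way to factor bounded low-rank matrices [16]. The upper bound combines the information chain rule, as used by Yang and Barron [17], with an energy decrement in the style of Frieze and Kannan [18]. The lower bound uses moment-matched priors of the kind built for support size by Wu and Yang [19], and the sign doubling of [1, Theorem 2].

## 3 Markov Features and Their Entropy

Let $X_0,\dots,X_n$ be a chain with transition matrix $P$ and stationary distribution $\pi$. As in [1], we study the frequency matrix $F=\mathrm{diag}(\pi)P$. We rescale it to $M=pF$, so that $M=P$ when $\pi$ is uniform.

**Definition 1 (Model Classes).** Fix $\kappa\ge2$ and an integer $\tau\ge1$. Let $\mathcal Q_p$ consist of the chains with
$$\max_{i,j}P_{ij}\le\kappa/p,\qquad \max_i\tfrac12\|(P^\tau)_{i\cdot}-\pi^\top\|_1\le1/4 .$$
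Let $\mathcal Q_p^*\subset\mathcal Q_p$ consist of the doubly stochastic matrices with entries in $[1/(2p),3/(2p)]$. The subclasses of rank at most $r$ are $\mathcal Q_{p,r}$ and $\mathcal Q^*_{p,r}$.

Constants $C,c>0$ may depend on $\kappa,\tau$ in upper bounds and are universal in lower bounds. Chains in $\mathcal Q_p^*$ have uniform $\pi$ and mixing time one. On $\mathcal Q_p$ we have $\pi_i\le\kappa/p$, so
$$0\le M_{ij}\le\kappa^2/p,\qquad \textstyle\sum_{i,j}M_{ij}=p,\qquad\|M\|_F\le\kappa .$$

**Definition 2 (Feature Loss).** For $U,V\in\mathbb O_{p,r}$, let
$$\ell(U,V)=\|(I-UU^\top)M(I-VV^\top)\|_F=\min_{A,B\in\mathbb R^{p\times r}}\|M-UA^\top-BV^\top\|_F .$$

This is the part of the dynamics that passes through neither the left features $U$ nor the right features $V$. If $M$ has rank $r$, the loss is at most $\|M\|_F$ times the smaller of the left and right $\sin\Theta$ errors, the quantity studied in [1, Theorem 5]. Unlike those errors, it remains meaningful without a singular value gap.

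The first proposition is the source of the improvement.

**Proposition 1 (Entropy Trade-off).** If $P\in\mathcal Q_{p,r}$, then $M=UV^\top$ for some matrices $U,V$ with at most $r$ columns and the following property. For every $h\ge1$ there are matrices $U_h,V_h$, each with at most $e^h$ distinct rows, such that
$$\|U-U_h\|_F\,\|V-V_{h'}\|_F\le\frac{Cr\log(2r)}{\sqrt{hh'}}\qquad\text{for all }h,h'\ge1 .$$

The second reduces the singular values to a small matrix once good features are known.

**Proposition 2 (Features Determine the Spectrum).** Let $p\ge2r$, $P\in\mathcal Q_p$ and $U,V\in\mathbb O_{p,r}$. Define
$$G_1=U^\top M(I-VV^\top)M^\top U,\quad G_2=V^\top M^\top(I-UU^\top)MV,\quad S=\begin{pmatrix}U^\top MV&G_1^{1/2}\\G_2^{1/2}&0\end{pmatrix}.$$
Then $\|\sigma(S)-\sigma(M)\|_2\le\ell(U,V)$ and $\|M\|_F^2=\|S\|_F^2+\ell^2(U,V)$.

## 4 Minimax Estimation of Markov Features

### 4.1 A Spectral Method Based on the Posterior Mean

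We describe a procedure that takes a prior as input, and we bound its Bayes risk uniformly over priors. The minimax theorem then gives one estimator that works for every chain. Set
$$\beta=(rd)^{-3},\qquad q=2+\tau\lceil\log_2(2\kappa^2/\beta)\rceil,\qquad K=\min\{\lceil\kappa^2rd\rceil,p\},$$
$$J=\lceil C_0L^2\rceil,\qquad m=\lfloor n/(q(2J+2))\rfloor,$$
where $C_0$ is a large constant. We keep only the pairs $Z_t=(X_{tq-1},X_{tq})$. When $Z_t=(i,j)$, put $Y_t=p\,e_ie_j^\top$. A *block average* is the average of $m$ consecutive matrices $Y_t$.

**Algorithm 1 (Posterior Spectral Features).**

**Input:** the trajectory, $r$, and a finitely supported prior on $(P,X_0)$ with $P\in\mathcal Q_{p,r}$.

1. Start with projectors $\Pi=\Pi'=0$.
2. Repeat for $J$ rounds, each using the next $2m$ pairs:
   - Draw $T$ uniformly from $\{m,\dots,2m-1\}$.
   - Let $\hat M$ be the posterior mean of $M$ given $X_0$, the pairs of earlier rounds, and the first $T$ pairs of this round.
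   - Add the leading $K$ left singular vectors of $\hat M$ to the range of $\Pi$, and the leading $K$ right singular vectors to the range of $\Pi'$.
3. Form two further block averages $\tilde M_1,\tilde M_2$. Let $\hat U$ consist of $r$ leading left singular vectors of $\Pi\tilde M_1\tilde M_2^\top\Pi$, chosen in the range of $\Pi$. Define $\hat V$ in the same way from $\Pi'\tilde M_1^\top\tilde M_2\Pi'$.

**Output:** $\hat U,\hat V$.

### 4.2 Upper Bound

**Theorem 1 (Upper Bound).** Suppose
$$p\ge(rd)^8\exp\big(4\min\{r,\sqrt r\,d^{1/4}\}\big).\tag{1}$$
There is an estimator $\hat U,\hat V\in\mathbb O_{p,r}$ such that, for every $P\in\mathcal Q_{p,r}$ and every initial state,
$$\mathbb E\,\ell^2(\hat U,\hat V)\le CL^6\psi^2(r,d).$$

**Remark 1 (Origin of the exponent).** When the singular values are comparable, the proof balances three squared errors. Features described by $h_1$ nats per state on one side cost $\sqrt{h_1r}/d$ to find, whatever the other side looks like. Features described by $h_2$ nats per state on both sides cost $h_2/d$. By Proposition 1, what remains contributes about $r/(h_1h_2)$. The three terms agree at $h_1=\sqrt d$ and $h_2=\sqrt r\,d^{1/4}$.

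**Remark 2 (Both sides are needed).** The hard instances of [1, Theorem 2] lie in $\mathcal Q^*_{p,r}$. Hence the Frobenius risk for $M$ is at least $c\min\{1,\sqrt{r/d}\}$, also under (1). The row spaces of those instances lie in one known $r$-dimensional space, with basis $V_0$. Given $\hat U$, Lemma 1 estimates $\hat U^\top MV_0$ from $n$ further transitions with error $O((rd)^{-2})$. Left features alone therefore cannot be learned faster than the model. The gain comes from representing each part of the dynamics on the side where it is simple.

### 4.3 Minimax Lower Bound

Put $\rho=r/(50\log^3r)$ and
$$\underline\psi=\max\Big\{\psi(\rho,d),\ \min\big\{\sqrt{\rho/d},\ (\log p)^{-1/2}\big\}\Big\}.$$

**Theorem 2 (Lower Bound).** There are universal constants $r_0,c>0$ such that, if $r\ge r_0$, $p\ge(rd)^8$ and $X_0$ is uniform, then
$$\inf_{\hat U,\hat V}\ \sup_{P\in\mathcal Q^*_{p,r}}\mathbb E\,\ell(\hat U,\hat V)\ge c\,\underline\psi .$$

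Under (1), Theorems 1 and 2 place the minimax risk between $c\,\psi/\log^{3/2}r$ and $CL^3\psi$.

**Remark 3 (The state space must be large).** Take $d=r$, so that $\psi=r^{-1/8}$. By the second term of $\underline\psi$, the conclusion of Theorem 1 fails for large $r$ whenever $r^{16}\le p\le\exp(cr^{1/4}/\log^6r)$. Thus (1) cannot be replaced by a polynomial condition.

## 5 Singular Values and Rank Selection

Choosing a rank amounts to deciding whether the tail $t_r(M)$ is small. In the test below, the alternative may have full rank.

**Theorem 3 (Upper Bounds for Rank Selection).** Assume (1), and suppose $2n$ transitions are observed from any initial state.

(a) There is an estimator $\hat\sigma$ with $\mathbb E\|\hat\sigma-\sigma(M)\|_2\le CL^3\psi(r,d)$ for all $P\in\mathcal Q_{p,r}$.

(b) If $\varepsilon\ge CL^3\psi(r,d)$, there is a test of $\mathcal Q_{p,r}$ against $\{P\in\mathcal Q_p:t_r(M)\ge\varepsilon\}$ with both error probabilities at most $0.1$.

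**Theorem 4 (Lower Bounds for Rank Selection).** There are universal constants $r_0,C,C_1,c>0$ such that the following holds. Let $r\ge r_0$ and $p\ge Cr\log r$, and observe $n$ transitions from a uniform initial state.

(a) Every estimator satisfies $\sup_{P\in\mathcal Q^*_{p,r}}\mathbb E\|\hat\sigma-\sigma(P)\|_2\ge c\,\underline\psi$.

(b) For every test of $\mathcal Q^*_{p,r}$ against $\{P\in\mathcal Q^*_{p,C_1r}:t_r(P)\ge c\,\underline\psi\}$, the two worst-case error probabilities sum to at least $0.9$.

In the hard instances, each left feature is a random sign vector on one block of states, and each right feature is sparse. The rank is determined by how many right features are nonzero. We draw the sparsity levels from one of two laws, which share $O(\log r)$ moments but put different masses at zero.

## 6 Summary

On a large state space, the features, singular values and rank of a bounded, rapidly mixing rank-$r$ chain cost about $r^{2/3}$ transitions per state at fixed accuracy. The model costs $r$. Up to logarithms, the spectral rate can be improved exactly when $r^{2/3}\ll n/p\ll r^2$, and the best rate there is $r^{1/4}(p/n)^{3/8}$. We have not determined the logarithmic factors, the smallest $p$ at which this rate appears, or whether it can be attained in polynomial time.

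## References

[1] A. Zhang and M. Wang. Spectral state compression of Markov processes. arXiv:1802.02920.

[2] Z. Zhu, X. Li, M. Wang and A. Zhang. Learning Markov models via low-rank optimization. arXiv:1907.00113.

[3] S. Stojanovic, Y. Jedra and A. Proutiere. Spectral entry-wise matrix estimation for low-rank reinforcement learning. arXiv:2310.06793.

[4] Q. Huang, S. Kakade, W. Kong and G. Valiant. Recovering structured probability matrices. arXiv:1602.06586.

[5] A. Jain and A. Orlitsky. Linear-sample learning of low-rank distributions. arXiv:2010.00064.

[6] J. Chhor, O. Klopp and A. Tsybakov. Generalized multi-view model: adaptive density estimation under low-rank constraints. arXiv:2404.17209.

[7] W. Kong and G. Valiant. Spectrum estimation from samples. *Ann. Statist.*, 2017.

[8] A. Khetan and S. Oh. Spectrum estimation from a few entries. arXiv:1703.06327.

[9] S. Thépaut and N. Verzelen. Optimal estimation of Schatten norms of a rectangular matrix. arXiv:2111.13551.

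[10] M. Fanizza, R. O'Donnell and C. Wadhwa. Spectrum estimation is almost as hard as tomography. arXiv:2607.29680.

[11] C. Bordenave, S. Coste and R. R. Nadakuditi. Detection thresholds in very sparse matrix completion. arXiv:2005.06062.

[12] T. van Vuren, T. Cronk and J. Sanders. Estimating the number of clusters of a block Markov chain. arXiv:2407.18287.

[13] J. Banks, C. Moore, R. Vershynin, N. Verzelen and J. Xu. Information-theoretic bounds and phase transitions in clustering, sparse PCA, and submatrix localization. *IEEE Trans. Inf. Theory*, 2018.

[14] A. Montanari and Y. Wu. Fundamental limits of low-rank matrix estimation with diverging aspect ratios. *Ann. Statist.*, 2024.

[15] G. Pisier. *The Volume of Convex Bodies and Banach Space Geometry*. Cambridge University Press, 1989.

[16] N. Linial, S. Mendelson, G. Schechtman and A. Shraibman. Complexity measures of sign matrices. *Combinatorica*, 2007.

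[17] Y. Yang and A. Barron. Information-theoretic determination of minimax rates of convergence. *Ann. Statist.*, 1999.

[18] A. Frieze and R. Kannan. Quick approximation to matrices and applications. *Combinatorica*, 1999.

[19] Y. Wu and P. Yang. Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Ann. Statist.*, 2019.

[20] K. Fan. Minimax theorems. *Proc. Natl. Acad. Sci. USA*, 1953.

[21] R. Powers and E. Størmer. Free states of the canonical anticommutation relations. *Comm. Math. Phys.*, 1970.

[22] J. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 2012.

---

# Supplement

Sections A–C prove the results of Sections 3–5. They use two technical lemmas from Section D.

## A Proofs for Section 3

### A.1 Proof of Proposition 1

For a symmetric convex body $\mathcal K\subset\mathbb R^s$, let $\mathcal K^\circ$ be its polar. Let $w(\mathcal K)=\mathbb E\sup_{x\in\mathcal K}\langle x,\xi\rangle$, where $\xi$ is a standard Gaussian vector. We use two results from [15].

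- *The $MM^*$ estimate.* Some invertible linear image $\mathcal K'$ of $\mathcal K$ satisfies $w(\mathcal K')\,w(\mathcal K'^\circ)\le Cs\log(2s)$.
- *Sudakov's inequality.* For $h\ge1$, the body $\mathcal K$ can be covered by at most $e^h$ Euclidean balls of radius $Cw(\mathcal K)/\sqrt h$.

Write $M_{ij}=\langle u_i,v_j\rangle$ in dimension $s=\mathrm{rank}(M)\le r$, and let $\mathcal K=\mathrm{conv}\{\pm u_i\}$. The bound on the entries of $M$ gives $v_j\in(\kappa^2/p)\mathcal K^\circ$.

Applying an invertible map to the $u_i$ and its inverse transpose to the $v_j$ leaves $M$ unchanged. We may thus assume $w(\mathcal K)w(\mathcal K^\circ)\le Cr\log(2r)$. Round each row to the center of a covering ball. This gives
$$\|U-U_h\|_F\le C\sqrt{p/h}\;w(\mathcal K),\qquad\|V-V_{h'}\|_F\le C\sqrt{p/h'}\,(\kappa^2/p)\,w(\mathcal K^\circ).$$
Multiplying the two bounds proves the claim. ∎

### A.2 Proof of Proposition 2

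Let $M'=M-(I-UU^\top)M(I-VV^\top)$. In orthonormal bases extending $U$ and $V$, it has the form
$$\begin{pmatrix}U^\top MV&B_1\\B_2&0\end{pmatrix},\qquad B_1B_1^\top=G_1,\quad B_2^\top B_2=G_2 .$$
Polar decompositions of $B_1$ and $B_2$ give $\sigma(M')=\sigma(S)$. The first claim now follows from Mirsky's inequality $\|\sigma(A)-\sigma(B)\|_2\le\|A-B\|_F$. The second holds because $M'$ and $M-M'$ are orthogonal. ∎

## B Proofs for Section 4

### B.1 Proof of Theorem 1

If $d\le CL^3$, the theorem follows from $\ell\le\kappa$ and $\psi^2\ge1/d$. We may therefore assume that $D:=m/p$ satisfies $1\le D\le d$ and $D\ge cd/L^3$. Put $\delta=d^{-1/2}\ge\beta$.

Fix a prior. In steps (a)–(c), expectations include the prior. Consider one round of Algorithm 1, and let $\mathcal F_0$ contain everything observed or drawn before it. Let $\Pi,\Pi'$ be the projectors before the round and $\Pi_+,\Pi_+'$ those after it. Write $Q=I-\Pi$, and define $Q',Q_+,Q_+'$ likewise. Set
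$$R=QMQ',\qquad\Delta=\mathbb E\|R\|_F^2-\mathbb E\|Q_+MQ_+'\|_F^2 .$$
Since $Q_+MQ_+'=Q_+RQ_+'$, both $\mathbb E\|\Pi_+R\|_F^2$ and $\mathbb E\|R\Pi_+'\|_F^2$ are at most $\Delta$.

**(a) A round makes progress whenever the residual has a part of low entropy.**

Let $\Lambda=(A,B)$ be a pair of projectors of ranks at most $a$ and $b$. Suppose $\Lambda$ is a function of $(P,\mathcal F_0)$ and takes at most $e^H$ values once $\mathcal F_0$ is fixed. We claim that if $H\ge p\ge r\min\{a,b\}$, then
$$\mathbb E\|ARB\|_F^2\le C\Big(\Delta+\frac Hm+\frac{\sqrt{Hab}}m\Big).\tag{2}$$
The argument is symmetric under transposition, so assume $a\le b$. For a random matrix $G$, write $|G|=(\mathbb E\|G\|_F^2)^{1/2}$. Number the pairs of this round $Z_1,\dots,Z_{2m}$. Let $\mathcal F$ be generated by $\mathcal F_0,T,Z_1,\dots,Z_T$, so that $\hat M=\mathbb E[M\mid\mathcal F]$.

We first show that revealing $\Lambda$ hardly changes the posterior mean. The chain rule gives
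$$\sum_{t=m}^{2m-1}I(\Lambda;Z_{t+1}\mid\mathcal F_0,Z_1,\dots,Z_t)\le H .$$
Each term is an expected Kullback–Leibler divergence between two conditional laws of $Z_{t+1}$. In the notation of Lemma 1, these laws are conditional expectations of $M_{t+1}/p$, so their entries are at most $\kappa^2/p^2$. For probability vectors with entries at most $u$, strong convexity of $x\log x$ gives $\mathrm{KL}(\mu\|\mu')\ge\|\mu-\mu'\|_2^2/(2u)$. Averaging over $T$,
$$\big|\mathbb E[M_{T+1}\mid\mathcal F,\Lambda]-\mathbb E[M_{T+1}\mid\mathcal F]\big|^2\le2\kappa^2H/m .$$

By Lemma 1, $\|M_{T+1}-M\|_F\le\delta$. Also $\|\hat M\|_*\le\kappa\sqrt r$ by Jensen's inequality. Hence $\|Q_+\hat M\|_F^2\le\sum_{l>K}\sigma_l^2(\hat M)\le\delta^2$, because this sum is at most $\|\hat M\|_*^2/K$ and vanishes if $K=p$. Since $\delta^2\le p/m\le H/m$, we conclude that
$$\eta:=\big|Q_+\mathbb E[M\mid\mathcal F,\Lambda]\big|\le\kappa\sqrt{2H/m}+3\delta\le C\sqrt{H/m}.\tag{3}$$

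Next, let $\tilde M=M+W+\Xi$ be the block average of the first $m$ pairs, decomposed as in Lemma 1. Define
$$G=AQ\tilde MQ'B=ARB+AQ(W+\Xi)Q'B,\qquad x=|ARB| .$$
The noise $W$ is centered given $(P,\mathcal F_0)$, and $\|\Xi\|_F\le\delta$. Therefore
$$\mathbb E\langle R,G\rangle\ge x^2-\delta x.\tag{4}$$

We bound the same quantity from above by splitting $R=Q_+R+\Pi_+R$. We have $Q_+R=Q_+MQ'$, and $G,Q_+,Q'$ are determined by $(\mathcal F,\Lambda)$. Conditioning on $(\mathcal F,\Lambda)$ and applying Lemma 1(ii) gives
$$\mathbb E\langle Q_+R,G\rangle\le\eta\,|G|\le\eta\big(x+\kappa\sqrt{ab/m}+\delta\big).\tag{5}$$

For the other part, let $\Omega$ project onto the row space of $R$. It has rank at most $r$ and is determined by $(P,\mathcal F_0)$. Although $\Pi_+$ depends on $W$, we always have $\Pi_+R=\Pi_+R\Omega$. So Lemma 1(ii) gives
$$\mathbb E\langle\Pi_+R,G\rangle\le|\Pi_+R|\,|G\Omega|\le\sqrt\Delta\,\big(x+\kappa\sqrt{ar/m}+\delta\big).\tag{6}$$
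Combine (3)–(6), use $ar\le H$, and solve the resulting quadratic inequality in $x$. This proves (2).

**(b) Bounding each singular value of the residual.**

We show that, for $1\le k\le r$,
$$\mathbb E\,k\sigma_k^2(R)\le C(\Delta+e_*),\qquad e_*=L^2\min\{\sqrt r\,D^{-3/4},\ r/D\}.\tag{7}$$
We apply (2) after rounding projectors to $\delta$-nets in operator norm. Rounding changes $\|ARB\|_F$ by at most $2\kappa\delta$, which is absorbed by the term $H/m$. Recall that any subset of the unit ball of an $N$-dimensional normed space contains a $\delta$-net of size at most $(3/\delta)^N$.

First let $A$ project onto the leading $k$ left singular vectors of $R$, and let $B=I$. Taking a net of $\mathbb O_{p,k}$ shows that the rank-$k$ projectors have a $\delta$-net of size at most $(6/\delta)^{pk}$. Thus (2), with $H=CpkL$, gives
$$\mathbb E\,k\sigma_k^2(R)\le C(\Delta+kL/D).\tag{8}$$
Put $h_2=\sqrt r\,D^{1/4}$. If $k\le h_2$, then (8) implies (7).

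Now suppose $k>h_2$, and put $h_1=h_2^2/k$. Then
$$1\le h_1\le h_2\le\min\{r,\sqrt r\,d^{1/4}\}.$$
Take the factorization and the approximations of Proposition 1. Let $A_1,A_2,B_1,B_2$ project onto the column spaces of
$$QU_{h_1},\qquad Q[U_{h_1},U_{h_2}],\qquad Q'V_{h_1},\qquad Q'[V_{h_1},V_{h_2}],$$
respectively. For $(i,j)=(1,2)$ or $(2,1)$,
$$(I-A_i)R(I-B_j)=(I-A_i)Q(U-U_{h_i})(V-V_{h_j})^\top Q'(I-B_j).$$
By Proposition 1, both of these matrices have nuclear norm at most $CrL/\sqrt{h_1h_2}$. Since $B_1B_2=B_1$, we also have
$$R=A_1R+(I-A_1)R(I-B_2)+(I-A_1)RB_2,$$
$$RB_2=RB_1+A_2R(B_2-B_1)+(I-A_2)R(I-B_1)B_2 .$$

Let $A$ project onto the leading $k$ left singular vectors of $A_1R$. Let $B$ project onto the leading $k$ right singular vectors of $RB_1$. In both cases omit vectors with singular value zero. Apply the triangle inequality for $\|\cdot\|_{(k)}$ to the last two identities, and use $k\sigma_k(R)\le\|R\|_{(k)}$. This yields
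$$\sqrt k\,\sigma_k(R)\le\|AR\|_F+\|RB\|_F+\|A_2RB_2\|_F+\frac{CrL}{\sqrt{kh_1h_2}}.\tag{9}$$

It remains to count these projectors. The range of $A$ lies in $QE$, where $E$ is the space of vectors that are constant on the cells of some partition of $[p]$ into at most $e^{h_1}$ cells. There are at most $e^{ph_1}$ such partitions. For each one, the projectors of rank at most $k$ within $QE$ have a $\delta$-net of size at most $(3/\delta)^{e^{2h_1}}$. The same holds for $B$. It also holds for $A_2$ and $B_2$, with $2h_2$ in place of $h_1$ and $2r$ in place of $k$.

Condition (1) gives $e^{4h_2}\log(3/\delta)\le p$ and $4r^2\le p$. We may therefore apply (2) to $(A,I)$ and $(I,B)$ with $H=2ph_1$, and to $(A_2,B_2)$ with $H=6ph_2$. Then (9) gives
$$\mathbb E\,k\sigma_k^2(R)\le C\Big(\Delta+\frac{h_2}D+\frac{\sqrt{h_1k}}D+\frac{r^2L^2}{kh_1h_2}\Big)\le C\big(\Delta+L^2\sqrt r\,D^{-3/4}\big).$$
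The last step uses $kh_1=h_2^2$ and $r^2/h_2^3=h_2/D$. Together with (8), this proves (7).

**(c) Iteration and reduction to $r$ features.**

Let $x_j$ be the expected squared Frobenius norm of the residual after $j$ rounds. The residual has rank at most $r$, so $\|R\|_F^2\le\sum_kk\sigma_k^2(R)$, where $k$ runs over the powers of two up to $r$. By (7),
$$x_j\le CL\,(x_j-x_{j+1}+e_*),$$
with $C$ independent of $C_0$. Since $x_0\le\kappa^2$, taking $C_0\ge C$ gives
$$x_J\le\kappa^2e^{-J/(CL)}+CLe_*\le C'L^6\min\{\sqrt r\,d^{-3/4},\ r/d\}.$$

Now let $\Pi,\Pi'$ be the final projectors, and put
$$\Gamma=\Pi MM^\top\Pi,\qquad\hat\Gamma=\Pi\tilde M_1\tilde M_2^\top\Pi,\qquad\Pi_1=\Pi-\hat U\hat U^\top .$$
We have $\mathrm{rank}(\Pi)\le JK\le C(rd)^2$ and $m\ge p\ge(rd)^8$. So Lemma 1(iii) gives $\mathbb E\|\hat\Gamma-\Gamma\|_F\le C(rd)^{-2}$. Since $\Gamma$ has rank at most $r$, the Eckart–Young theorem gives $\|\Pi_1\hat\Gamma\|_F\le\|\hat\Gamma-\Gamma\|_F$. Consequently
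$$\|\Pi_1M\|_F^2=\mathrm{tr}(\Pi_1\Gamma)\le\sqrt r\,\|\Pi_1\Gamma\|_F\le2\sqrt r\,\|\hat\Gamma-\Gamma\|_F .$$
The same argument applies to $\Pi_1'=\Pi'-\hat V\hat V^\top$. Hence
$$\mathbb E\,\ell^2(\hat U,\hat V)\le x_J+\mathbb E\|\Pi_1M\|_F^2+\mathbb E\|M\Pi_1'\|_F^2\le x_J+C/d .$$
Together with $\ell\le\kappa$, this bounds the Bayes risk by $CL^6\psi^2$ for every finitely supported prior.

**(d) Removing the prior.**

We use the following form of the minimax theorem [20]. If $f$ is affine in each variable on a product of convex sets, the first set is compact Hausdorff, and $f$ is continuous in the first variable, then $\min\sup f=\sup\min f$.

Here the sample space is finite, the action space $\mathbb O_{p,r}^2$ is compact, and the loss is continuous. Randomized estimators therefore form a weakly compact convex set on which each Bayes risk is continuous. Applying the theorem to estimators and finitely supported priors gives one estimator with the stated bound for every $(P,X_0)$. ∎

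### B.2 Proof of Theorem 2

We use Theorem 4(a) and inequality (10), which are proved in Section C independently of this theorem. Take $\kappa=2$ and $\tau=1$.

Let $\hat U,\hat V$ be any estimator based on $n$ transitions. By Proposition 2 and (10), a further $n$ transitions give an estimator $\hat\sigma$ with
$$\mathbb E\|\hat\sigma-\sigma(P)\|_2\le\mathbb E\,\ell(\hat U,\hat V)+\frac C{d\sqrt r}.$$
Doubling $n$ changes $\underline\psi$ by at most a constant factor. So Theorem 4(a) shows that the left side is at least $c\,\underline\psi$ for some $P\in\mathcal Q^*_{p,r}$. For large $r$ we have $\underline\psi\ge d^{-1/2}$, and the last term is at most $c\,\underline\psi/2$. ∎

## C Proofs for Section 5

### C.1 Proof of Theorem 3

We begin with an estimate that needs only $P\in\mathcal Q_p$ and $p\ge(rd)^8$. We may assume $n\ge4q$, since otherwise $rd$ is bounded and the claims are trivial.

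Let $\hat U,\hat V$ be any functions of the first $n$ transitions. Define $S$ from them as in Proposition 2, and write $\ell=\ell(\hat U,\hat V)$. From the last $n$ transitions, form two block averages $\tilde M_1,\tilde M_2$, now with $m=\lfloor n/(2q)\rfloor\ge cn/L$.

Estimate $\hat U^\top M\hat V$ by $\hat U^\top\tilde M_1\hat V$. Estimate each $G_i$ by replacing its two copies of $M$ with $\tilde M_1$ and $\tilde M_2$, and then taking the nearest positive semidefinite matrix. By Lemma 1, each of these three estimates has mean squared Frobenius error at most $C(rd)^{-4}$. Assemble them into a matrix $\hat S$ as in Proposition 2.

For positive semidefinite matrices, $\|G^{1/2}-\hat G^{1/2}\|_F^2\le\|G-\hat G\|_*$ [21]. It follows that
$$\mathbb E\|\hat S-S\|_F^2\le C\sqrt r\,(rd)^{-2}\le\frac C{rd^2}.\tag{10}$$

Now take $\hat U,\hat V$ from Theorem 1. Part (a) follows with $\hat\sigma=\sigma(\hat S)$, by Proposition 2 and Mirsky's inequality.

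For part (b), define
$$\hat\Theta=\langle\tilde M_1,\tilde M_2\rangle-\sum_{k\le r}\sigma_k^2(\hat S),\qquad\Theta=\|M\|_F^2-\sum_{k\le r}\sigma_k^2(S)=\ell^2+t_r^2(S).$$
Lemma 1(iii), inequality (10) and $\|S\|_F\le\kappa$ give $\mathbb E|\hat\Theta-\Theta|\le CL/d$. Proposition 2 gives $|t_r(S)-t_r(M)|\le\ell$.

Under the null, $\Theta\le2\ell^2$, so $\mathbb E\Theta\le CL^6\psi^2$. Under the alternative, $\Theta\ge(\ell+t_r(S))^2/2\ge\varepsilon^2/2$ for any choice of features. Reject when $\hat\Theta\ge\varepsilon^2/4$. Markov's inequality bounds both error probabilities. ∎

### C.2 Proof of Theorem 4

We first prove part (b). Let $a,k$ be positive integers and let $0<\theta\le1/4$. Assume that
$$a^{3/2}k\le\rho,\qquad64d\theta^2\le a,\qquad\text{and either }\ \theta k\le\tfrac14\ \text{ or }\ \theta^2k\le\tfrac1{128\log p}.\tag{11}$$
We construct two indistinguishable priors whose tails $t_r^2$ differ by $c\theta^2k$, and then choose the parameters.

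**(a) The construction.**

Let $s=\lceil2\log_2r\rceil$, and take $\nu_0,\nu_1,\alpha_0,\alpha_1,c_0$ from Lemma 2. Set
$$\bar\alpha=\frac{\alpha_0+\alpha_1}2,\qquad g=\Big\lfloor\frac r{\bar\alpha ak}\Big\rfloor,\qquad b=akg,\qquad N=a\Big\lfloor\frac p{4a}\Big\rfloor\ge\frac p8 .$$
For large $r$, condition (11) gives $g\ge3s^2\sqrt a\log r$. Hence
$$w_*:=\frac{s^2}{4g}\le\frac1{8\sqrt a},\qquad\bar\alpha b\le r\le\bar\alpha b(1+1/g).\tag{12}$$
In particular $b\asymp r$.

Split the row indices $[N]$ into $a$ equal blocks. Attach $k$ *groups* to each block, and put $g$ *labels* in each group. There are $b$ labels in all. Under hypothesis $h\in\{0,1\}$, generate the following.

1. Each label $\lambda$ independently receives a weight $w_\lambda$ with $4gw_\lambda\sim\nu_h$.
2. Each label receives a vector $x_\lambda\in\mathbb R^N$, with independent uniform signs on its block and zeros elsewhere.
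3. Each column $j\in[N]$ independently selects at most one label from each group, selecting $\lambda$ with probability $w_\lambda$. If it selects $\lambda$, then $z_\lambda(j)$ is an independent uniform sign. Otherwise $z_\lambda(j)=0$.

Put
$$H=\theta\sum_\lambda x_\lambda z_\lambda^\top .$$
If some group has total weight above one, or if $\max_{i,j}|H_{ij}|>1/2$, set $H=0$ instead.

Two estimates show that these exceptions are rare. First, the total weight of a group has mean $1/8$ and summands in $[0,w_*]$. By Chernoff's bound it exceeds $1/2$ with probability at most $e^{-1/(4w_*)}\le r^{-3}$. There are $ak\le r$ groups.

Second, given the selections, $H_{ij}/\theta$ is a sum of at most $k$ independent signs. By the last condition in (11), either trivially or by Hoeffding's inequality, $\max|H_{ij}|>1/4$ has probability at most $p^{-2}$. Both estimates remain valid when one label is omitted, and when different labels use different laws $\nu_h$.

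The chain has $2N$ *source* states $(i,u)$ and $2N$ *target* states $(j,v)$, where $u,v\in\{\pm1\}$. The other $p-4N$ states are idle. For transitions from a source to a target, set
$$P_{(i,u),(j,v)}=\frac{1+uvH_{ij}}p .$$
All other entries equal $1/p$. The signs cancel in every row and column, so $P\in\mathcal Q_p^*$. The nonzero singular values of $P$ are $1$ and those of $2H/p$. In particular $\mathrm{rank}(P)\le b+1\le C_1r$.

**(b) The spectra are separated.**

Call a label *active* if its weight is positive. The number of active labels is $\mathrm{Bin}(b,\alpha_h)$. By (12) and Chebyshev's inequality, with probability $1-O(1/r)$ this number is at most $r-1$ under hypothesis $0$, and at least $r+c_0b/4$ under hypothesis $1$. In the first case $\mathrm{rank}(P)\le r$.

Under hypothesis $1$, condition on weights whose group totals are at most one. Let $\mathbf X$ and $\mathbf Z$ have the active $x_\lambda$ and $z_\lambda$ as columns. Each matrix has independent rows, of squared norm at most $kg$ and $ak$ respectively. Moreover,
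$$\mathbb E\,\mathbf X^\top\mathbf X=\frac NaI,\qquad\mathbb E\,\mathbf Z^\top\mathbf Z\succeq\frac N{4g}I .$$

We use the matrix Chernoff bound [22]. Consider a sum of independent positive semidefinite matrices of order at most $b$ and norm at most $B$, whose mean is at least $\mu I$. Its smallest eigenvalue is below $\mu/2$ with probability at most $be^{-\mu/(8B)}$.

It follows that, outside an event of probability $2be^{-N/(32b)}=O(1/r)$,
$$\sigma_{\min}^2(\mathbf X)\ge\frac N{2a},\qquad\sigma_{\min}^2(\mathbf Z)\ge\frac N{8g}.$$
Then $2H/p=2\theta\mathbf X\mathbf Z^\top/p$ has at least $r+c_0b/4$ singular values of size at least $\theta/(16\sqrt{ag})$. So, with probability $1-O(1/r)$ under hypothesis $1$,
$$t_r^2(P)\ge\frac{c_0b}4\cdot\frac{\theta^2}{256\,ag}=c\,\theta^2k.\tag{13}$$

**(c) Reduction to Poisson counts.**

Relative to independent uniform states, the trajectory has density $\prod(1+uvH_{ij})$, where the product runs over its source-to-target steps. These steps occupy disjoint pairs of times. The trajectory can therefore be generated as follows.

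First draw the types (source, target or idle) independently. Fill each consecutive source–target pair with $(i,u),(j,uy)$, where $u$ is a uniform sign and $(i,j,y)$ is an independent triple with probabilities $(1+yH_{ij})/(2N^2)$. Fill the remaining positions uniformly within their types. This uses at most $n$ triples and no other knowledge of $H$.

Now give the statistician independent Poisson counts, indexed by $(i,j,y)$, with means
$$\gamma(1+yH_{ij})/2,\qquad\gamma=4n/N^2 .$$
Their total is Poisson with mean $4n$. They supply $n$ independent triples except with probability $O(1/n)$. It suffices to show that the two mixture laws of these counts are at total variation distance $O(1/r)$.

**(d) The priors are indistinguishable.**

Change the law of the weights from $\nu_0$ to $\nu_1$ one label at a time. Consider the step for label $\lambda$. Reveal the weights and vectors of all other labels, and let $H'=\theta\sum_{\lambda'\ne\lambda}x_{\lambda'}z_{\lambda'}^\top$.

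Let $\mathcal E$ be the event that the revealed weights total at most $1/2$ in each group and that $\max|H'_{ij}|\le1/4$. By step (a), $\mathbb P(\mathcal E^c)\le2r^{-2}$. On $\mathcal E$ we have $H=H'+\theta x_\lambda z_\lambda^\top$, and the law of the revealed variables does not depend on $w_\lambda$.

Condition on revealed values in $\mathcal E$ and on $w_\lambda=w$. The entries $z_\lambda(j)$ are then independent and symmetric, and are nonzero with probabilities $\zeta_jw$. Here $\zeta_j=0$ if column $j$ selected another label of the group. Otherwise
$$\zeta_j=\Big(1-\sum_{\lambda'}w_{\lambda'}\Big)^{-1}\le2,$$
where the sum runs over the other labels of the group.

Let $\mathcal L_w$ be the likelihood ratio of the counts against the Poisson law with matrix $H'$, averaged over $x_\lambda$ and $z_\lambda$. Recall that for Poisson means $\mu,\mu'$ and reference mean $\mu_0$, the two likelihood ratios have inner product $\exp\{(\mu-\mu_0)(\mu'-\mu_0)/\mu_0\}$. Take independent copies $(x,z)$ and $(x',z')$ with weights $w$ and $w'$. Then
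$$\langle\mathcal L_w,\mathcal L_{w'}\rangle=\mathbb E\exp\Big(\sum_{i,j}c_{ij}\,x_ix_i'z_jz_j'\Big),\qquad c_{ij}=\frac{\gamma\theta^2}{1-H_{ij}'^2}\le\frac aN .$$
Here $i$ runs over the block of $\lambda$. The bound on $c_{ij}$ uses $\gamma N\le32d$ and (11).

Put $\xi_i=x_ix_i'$ and $S_j=\sum_ic_{ij}\xi_i$. Averaging over $z$ and $z'$ gives $\langle\mathcal L_w,\mathcal L_{w'}\rangle=\Phi(ww')$, where
$$\Phi(t)=\mathbb E_\xi\prod_j\big(1+t\zeta_j^2(\cosh S_j-1)\big)=\sum_l\phi_lt^l,\qquad\phi_l\ge0 .$$
The block has $N/a$ rows, so $|S_j|\le1$ and $\sum_{i,j}c_{ij}^2\le a$.

For a vector $\xi$ of independent signs, a standard Gaussian vector $\omega$, and a matrix $B$ with $\|B\|_F^2<1/2$,
$$\mathbb Ee^{\|B\xi\|_2^2}=\mathbb Ee^{\sqrt2\langle\omega,B\xi\rangle}\le\mathbb Ee^{\|B^\top\omega\|_2^2}\le(1-2\|B\|_F^2)^{-1/2}.$$
Using $\cosh S_j-1\le S_j^2$ and (12), we obtain
$$\Phi(4w_*^2)\le\mathbb E\exp\Big(16w_*^2\sum_jS_j^2\Big)\le(1-32w_*^2a)^{-1/2}\le\sqrt2 .$$

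Let $\delta_l$ be the difference between the $l$-th moments of $w_\lambda$ under the two laws. It vanishes for $l\le s$, and $|\delta_l|\le w_*^l$ for all $l$. The squared $L^2$ distance between the two mixed likelihood ratios is therefore
$$\sum_l\phi_l\delta_l^2\le\sum_{l>s}\phi_lw_*^{2l}\le4^{-s}\,\Phi(4w_*^2)\le\sqrt2\,r^{-4}.$$
Including $\mathcal E^c$, one step changes the law of the counts by at most $3r^{-2}$ in total variation. The $b=O(r)$ steps together change it by $O(1/r)$.

By step (b), each prior gives probability $1-O(1/r)$ to its own hypothesis. The error probabilities of any test of $\mathrm{rank}(P)\le r$ against (13) therefore sum to at least $1-O(1/r)$.

**(e) Choice of parameters.**

Each row of the table satisfies (11). The first three have $\theta k\le1/16$, and the last has $\theta^2k\le1/(256\log p)$.

| Range | $a$ | $k$ | $256\,\theta^2$ | Lower bound on $512\,\theta^2k$ |
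|---|---|---|---|---|
| $d\le\rho^{2/3}$ | $\lfloor d\rfloor$ | $1$ | $1$ | $1$ |
| $\rho^{2/3}\le d\le\rho^2$ | $\lfloor\rho d^{-1/2}\rfloor$ | $\lfloor d^{3/4}\rho^{-1/2}\rfloor$ | $\rho d^{-3/2}$ | $\rho^{1/2}d^{-3/4}$ |
| $d\ge\rho^2$ | $1$ | $\lfloor\rho\rfloor$ | $1/d$ | $\rho/d$ |
| any $d$ | $1$ | $\lfloor\rho\rfloor$ | $\min\{1/d,\ 1/(k\log p)\}$ | $\min\{\rho/d,\ 1/\log p\}$ |

We can thus achieve $\theta^2k\ge\underline\psi^2/512$, which proves part (b).

For part (a), apply part (b) at rank $r'=\lfloor r/C_1\rfloor$, enlarging $r_0$ if necessary. Both hypotheses then lie in $\mathcal Q^*_{p,r}$, and their separation $\varepsilon$ is at least $c\,\underline\psi$. Given $\hat\sigma$, reject when $(\sum_{l>r'}\hat\sigma_l^2)^{1/2}\ge\varepsilon/2$. An error of either kind forces $\|\hat\sigma-\sigma(P)\|_2\ge\varepsilon/2$. The worst-case risk is therefore at least $0.2\,\varepsilon$. ∎

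## D Technical Lemmas

The first lemma handles the dependence along the trajectory. The spacing $q$ is $O(L)$ and does not grow with $p$.

**Lemma 1 (Thinned Transitions).** Let $P\in\mathcal Q_p$ and $M_t=\mathbb E[Y_t\mid P,X_0,Z_1,\dots,Z_{t-1}]$. In (ii) and (iii), expectations are conditional on $P$ and on the history before the blocks, and $G,G',\Pi,\Omega$ are determined by these.

(i) We have $0\le(M_t)_{ij}\le\kappa^2/p$ and $|(M_t-M)_{ij}|\le\beta/p$.

(ii) A block average can be written as $M+W+\Xi$, where $|\Xi_{ij}|\le\beta/p$, $\mathbb EW=0$, and
$$\mathbb E\langle W,G\rangle^2\le\frac{\kappa^2\|G\|_F^2}m,\qquad\mathbb E\|GWG'\|_F^2\le\frac{\kappa^2\|G\|_F^2\|G'\|_F^2}m .$$

(iii) Let $\tilde M_1,\tilde M_2$ be consecutive block averages. Let $\Pi,\Omega$ be projectors with $\mathrm{rank}(\Pi)\le N$. Then
$$\mathbb E\|\Pi(\tilde M_1\Omega\tilde M_2^\top-M\Omega M^\top)\Pi\|_F^2\le C\Big(\frac Nm+\beta^2\Big)\Big(1+\frac{Np}m\Big),$$
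$$\mathbb E\big(\langle\tilde M_1,\tilde M_2\rangle-\|M\|_F^2\big)^2\le C\Big(\frac1m+\frac{p^2}{m^2}+\beta^2\Big).$$
The first bound also holds with $M,\tilde M_1,\tilde M_2$ transposed.

*Proof.* (i) With $x=X_{(t-1)q}$, we have $(M_t)_{ij}=p\,(P^{q-1})_{xi}P_{ij}$. Every positive power of $P$ has entries at most $\kappa/p$, which gives the first bound. The standard mixing estimate $\frac12\|(P^{l\tau})_{x\cdot}-\pi^\top\|_1\le2^{-l}$ gives $\|(P^{q-2})_{x\cdot}-\pi^\top\|_1\le\beta/\kappa^2$. One more step gives $|(P^{q-1})_{xi}-\pi_i|\le\beta/(\kappa p)$, and the second bound follows.

(ii) Take $W=m^{-1}\sum_t(Y_t-M_t)$. The summands are martingale differences. By (i), the conditional second moment of $\langle Y_t,G\rangle$ is at most $\kappa^2\|G\|_F^2$. This proves the first inequality. Summing it over the entries of $GWG'$ proves the second.

(iii) Write
$$\tilde M_1\Omega\tilde M_2^\top-M\Omega M^\top=(\tilde M_1-M)\Omega M^\top+\tilde M_1\Omega(\tilde M_2-M)^\top .$$
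Apply (ii) to both terms, conditioning on the first block for the second term. Since $\|\Xi\|_F\le\beta$, the first expectation in (iii) is at most
$$C\,(N/m+\beta^2)\big(\|M\|_F^2+\mathbb E\|\Pi\tilde M_1\|_F^2\big).$$
By (ii) again, $\mathbb E\|\Pi\tilde M_1\|_F^2\le C(1+Np/m)$.

Split the scalar in the same way. By (ii), its two noise terms have second moments at most $Cm^{-1}(1+p^2/m)$. Its two bias terms are each at most $\beta$ in absolute value, because $M$ and $\tilde M_1$ have nonnegative entries summing to $p$. ∎

The second lemma gives priors of the type used in [19], with an explicit construction.

**Lemma 2 (Moment Matching).** There is a universal $c_0>0$ with the following property. For every integer $s\ge2$, there are laws $\nu_0,\nu_1$ on $\{0\}\cup[1,s^2]$ with mean $1/2$ and equal first $s$ moments, such that $\alpha_h=\nu_h([1,s^2])$ satisfies $\alpha_1-\alpha_0\ge c_0$.

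*Proof.* Take the nodes $\{1,4,\dots,s^2\}\cup\{2,3\}$. Let $a_x=\prod_{y\ne x}y/(y-x)$ be their Lagrange weights for evaluation at zero. Then $\sum_xa_x=1$, and $\sum_xa_xx^l=0$ for $1\le l\le s$. For $j\le s$,
$$\prod_{i\le s,\ i\ne j}\frac{i^2}{|i^2-j^2|}=\frac{2(s!)^2}{(s-j)!\,(s+j)!}\le2,\qquad\text{so}\qquad|a_{j^2}|\le\frac{12}{|j^2-2|\,|j^2-3|}.$$
The weights $a_2$ and $a_3$ are bounded uniformly in $s$, because $\prod_{i\ge1}|1-x/i^2|^{-1}$ converges for $x=2,3$. Hence $B=\sum_x|a_x|\,x$ is at most a universal constant.

Let $\nu_1$ put mass $\max\{a_x,0\}/B$ at each node $x$, and let $\nu_0$ put mass $\max\{-a_x,0\}/B$ there. These masses total at most one, since every node is at least one. Put the remaining mass of each law at zero. The first $s$ moments agree, the two means sum to one, and $\alpha_1-\alpha_0=1/B$. ∎
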